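# Neuron Complexity of Simulating Stable Dynamical Systems by Recurrent Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuous-time recurrent neural nets can follow an incrementally stable system for all time, provided its transients decay fast enough. We remove the condition on the decay rate and identify what governs the size of the net. Let $\kappa(\eta)$ be the number of sigmoids needed to approximate the vector field within $\eta$ as a function of the input alone, with coefficients and thresholds depending arbitrarily on the state. For a system with $n$ states, $n+2\kappa+22$ neurons are sufficient and $\kappa$ neurons are necessary, at tolerances determined by the accuracy $\varepsilon$. This characterizes the stable systems that nets of bounded size simulate to every accuracy. For exponentially stable systems that are $C^r$ in $m$ inputs, the worst-case number of logistic neurons is $\varepsilon^{-m/r}$ up to a logarithmic factor, in every state dimension.

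**Keywords:** Dynamical systems, recurrent neural nets, incremental stability, simulation, approximation rates, lower bounds.

## 1. Introduction

We ask how many neurons a continuous-time recurrent net needs in order to reproduce a stable control system, for all time and for all bounded inputs.

Simulation on finite intervals goes back to Sontag (1992) and Funahashi and Nakamura (1993). Hanson and Raginsky (2020, Theorem 4) reached the infinite horizon for incrementally stable systems whose sensitivity to the initial state is integrable in time, with $O(\varepsilon^{-2})$ neurons for Barron-class vector fields. Later time-uniform results cover random systems in discrete time (Bishop, 2022) and fading-memory filters on compact sets of inputs (Álvarez-López et al., 2026). The standard construction approximates the vector field jointly in its $n$ states and $m$ inputs. For a $C^r$ vector field, this gives $O(\varepsilon^{-(n+m)/r})$ neurons.

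For static functions, accuracy need not cost neurons. Feedforward nets of fixed size are universal with special activations (Maiorov and Pinkus, 1999; Yarotsky, 2021), and so are ReLU recurrences that run long enough (Abadie et al., 2026; Huang et al., 2026). In these results the argument is held fixed while the net computes. The input of a control system can change faster than any given net computes. Its state cannot.

We show that this distinction determines the size of a simulating net. Arbitrary dependence on the state can be evaluated sequentially by a few neurons. Dependence on the input must be represented by neurons working in parallel, and recurrence does not reduce their number. The upper bound holds for every sigmoid and every rate of incremental stability, so it contains the theorem of Hanson and Raginsky. The lower bound allows arbitrary weights and arbitrary continuous encoding and decoding of the state. Together they give the optimal exponents for smooth systems.

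## 2. Control systems and incremental stability

Consider
$$\dot x=f(x,u),\qquad y=Hx,\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,\tag{1}$$
with $f$ continuously differentiable. Let $U$ be the closed Euclidean ball of radius $R>0$ about the origin of $\mathbb R^m$, and let $\mathcal U$ be the set of measurable inputs $u:\mathbb R_+\to U$. The trajectory starting at $\xi$ is denoted by $x^u(t,\xi)$. We fix an open set $\mathcal X\subseteq\mathbb R^n$ that is positively invariant for all inputs in $\mathcal U$.

**Definition 1** *System (1) is* uniformly asymptotically incrementally stable *on $\mathcal X$ if, for some $\beta$ of class $\mathcal{KL}$,*
$$|x^u(t,\xi)-x^u(t,\xi')|\le\beta(|\xi-\xi'|,t)\qquad(u\in\mathcal U,\ \xi,\xi'\in\mathcal X,\ t\ge0).\tag{2}$$

Hanson and Raginsky (2020) also require that
$$b(t):=\partial_h\beta(h,t)\big|_{h=0^+}\ \text{ exists for all }t\ge 0,\qquad\int_0^\infty b(t)\,dt<\infty.\tag{3}$$
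We use (3) only to obtain rates. It already excludes $\dot x=-x^3+u$. That system satisfies (2) with $\beta(h,t)=h(1+h^2t/2)^{-1/2}$, but its linearization at $x=u=0$ forces $b(t)\ge1$ for any admissible $\beta$.

## 3. Approximate simulation and input width

Throughout, $\sigma:\mathbb R\to(0,1)$ is *sigmoidal*: it is continuous and strictly increasing, with limits $0$ and $1$. In particular it is uniformly continuous. We write $\sigma_N$ for its coordinatewise action on $\mathbb R^N$. A *recurrent net* with $N$ neurons is a system
$$\dot z=-\tfrac1\tau z+\sigma_N(Az+Bu),\qquad\tilde y=\tilde Hz,\qquad\tau>0.\tag{4}$$
As in Sontag (1992), the net *simulates (1) on a compact set $\mathcal K$ up to accuracy $\varepsilon$* if there are continuous maps $\alpha:\mathbb R^N\to\mathbb R^n$ and $\gamma:\mathbb R^n\to\mathbb R^N$ such that
$$|x^u(t,\xi)-\alpha(z(t))|<\varepsilon,\qquad|y(t)-\tilde y(t)|<\varepsilon$$
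for all $t\ge0$, $\xi\in\mathcal K$, $u\in\mathcal U$, and every solution of (4) with $z(0)=\gamma(\xi)$. The least possible $N$ is denoted by $N_{\mathcal K}(\varepsilon)$.

We will compare this number with a static quantity. For $B\in\mathbb R^{k\times m}$ and $p=(c,C,\theta)\in\mathbb R^n\times\mathbb R^{n\times k}\times\mathbb R^k$, put
$$E_B(x,p):=\max_{v\in U}|f(x,v)-c-C\sigma_k(Bv+\theta)|,\qquad E_B(x):=\inf_pE_B(x,p).$$

**Definition 2** *The* input width *$\kappa_{\mathcal S}(\eta)$ of $f$ on a compact set $\mathcal S$ is the least $k$ for which some $B\in\mathbb R^{k\times m}$ satisfies $E_B(x)<\eta$ for all $x\in\mathcal S$. For a function $\psi$ of the input alone, $\kappa_\psi(\eta)$ is the least $k$ for which $\max_{v\in U}|\psi(v)-c-C\sigma_k(Bv+\theta)|<\eta$ for some $c,C,B,\theta$.*

These numbers are finite, by the universal approximation theorem (Cybenko, 1989) applied on $\mathcal S\times U$. No regularity is required of the dependence of $p$ on $x$.

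## 4. The size of a simulating net

**Assumption 3** *System (1) is uniformly asymptotically incrementally stable on $\mathcal X$. For some $\xi_0\in\mathcal X$, all trajectories starting at $\xi_0$ lie in one compact set $\mathcal X_0\subset\mathcal X$.*

For a nonempty compact $\mathcal K\subset\mathcal X$, let $\mathcal R$ be the closure of the set of states reachable from $\mathcal K$. By Lemma 6 below, it is a compact subset of $\mathcal X$. Let $\mathcal S\subset\mathcal X$ be any compact neighborhood of $\mathcal R$.

**Theorem 4** *Suppose that Assumption 3 holds.*

*(a) For every $\varepsilon>0$ there is $\eta>0$ such that*
$$N_{\mathcal K}(\varepsilon)\le n+2\kappa_{\mathcal S}(\eta)+22,$$
*and this bound is achieved with linear $\alpha$ and $\gamma$. Under (3), one can take $\eta=c\varepsilon$ for all small $\varepsilon$.*

*(b) If $\sigma$ is locally Lipschitz, then for $0<\varepsilon\le1$,*
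$$N_{\mathcal K}(\varepsilon)\ge\kappa_{\mathcal K}(C\sqrt\varepsilon).$$
*Also, $N_{\mathcal K}(\varepsilon)\ge n$ whenever $\mathcal K$ contains a closed ball of radius $\varepsilon$.*

*(c) Suppose that $\sigma$ is locally Lipschitz and $f(x,u)=g_0(x)+g(x)\psi(u)$, where $g_0$, $g$ and $\psi:\mathbb R^m\to\mathbb R^q$ are $C^1$ and $g(\xi)$ is injective for some $\xi\in\mathcal K$. Then, for $0<\varepsilon\le 1$ and $\eta$ as in (a),*
$$\kappa_\psi(C\varepsilon)\le N_{\mathcal K}(\varepsilon)\le\kappa_\psi(c\eta)+n+q+22.$$

*The constants $c,C>0$ do not depend on $\varepsilon$ or $\sigma$.*

Parts (a) and (b) immediately give a characterization.

**Corollary 5** *Let Assumption 3 hold and let $\sigma$ be locally Lipschitz. Then $\sup_{\varepsilon>0}N_{\mathcal K}(\varepsilon)<\infty$ for every compact $\mathcal K\subset\mathcal X$ if and only if $\sup_{\eta>0}\kappa_{\mathcal S}(\eta)<\infty$ for every compact $\mathcal S\subset\mathcal X$.*

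### 4.1. Technical lemmas

Our nets match the vector field only on average. For a signal $d$ on $\mathbb R_+$ or on $[0,t_*]$, we therefore use
$$\|d\|_*:=\sup_{|t-s|\le1}\Big|\int_s^td\Big|.$$
If $M$ is Hurwitz, integration by parts on unit intervals gives
$$\Big|\int_0^te^{M(t-s)}d(s)\,ds\Big|\le C_M\|d\|_*.\tag{5}$$
If a matrix function $a$ varies by at most $\omega$ on intervals of length $h\le1$, freezing it on such intervals gives
$$\|ad\|_*\le\omega\sup|d|+\lceil1/h\rceil\sup\|a\|\,\|d\|_*.\tag{6}$$

The first lemma is an incremental version of the classical total stability argument (Hahn, 1967).

**Lemma 6** *Under Assumption 3, $\mathcal R$ is a compact subset of $\mathcal X$. If $\mathcal S$ contains the closed $\varepsilon$-neighborhood of $\mathcal R$, there is $\eta>0$ with the following property. For $u\in\mathcal U$, every absolutely continuous $\hat x:[0,t_*]\to\mathcal S$ with $\hat x(0)=\xi\in\mathcal K$ and*
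$$\|\dot{\hat x}-f(\hat x,u)\|_*\le2\eta$$
*satisfies $|\hat x(t)-x^u(t,\xi)|\le3\varepsilon/4$ on $[0,t_*]$. Under (3), one can take $\eta=c\varepsilon$ for small $\varepsilon$.*

**Proof** Comparison with trajectories from $\xi_0$ shows that $\mathcal R$ is bounded. It also shows that, after some time $T_0$, all trajectories from $\mathcal K$ lie in a compact neighborhood of $\mathcal X_0$ inside $\mathcal X$. To treat earlier times, choose $\rho>0$ such that the $\rho$-neighborhood of $\mathcal K$ lies in $\mathcal X$. Let $L_0$ be a Lipschitz constant of $f$ in $x$ on the $\rho$-neighborhood of $\mathcal R$. If $t\le T_0$ and $|x'-x^u(t,\xi)|<\rho e^{-L_0T_0}$, then by Grönwall's inequality the backward solution from $x'$ is in $\mathcal X$ at time $0$. Hence $x'\in\mathcal X$. This proves $\mathcal R\subset\mathcal X$.

Choose $0<\delta\le\varepsilon/2$ with $\beta(\delta,0)\le\varepsilon/2$, and a positive integer $T$ with $\beta(\delta,T)\le\delta/2$. Put $\eta=\delta e^{-LT}/(4T)$, where $L$ is a Lipschitz constant of $f$ in $x$ on $\mathcal S$. Write $x=x^u(\cdot,\xi)$ and suppose that $|\hat x(jT)-x(jT)|\le\delta$. The exact trajectory restarted from $\hat x(jT)$ stays within $\varepsilon/2$ of $x$, hence in $\mathcal S$, and is within $\delta/2$ of $x$ at time $(j+1)T$. Up to that time it is within $2\eta Te^{LT}=\delta/2$ of $\hat x$. Induction on $j$ proves the estimate.

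Under (3), $b$ is nonincreasing and integrable, so $b(T)<1/2$ for some fixed integer $T$. For small $\varepsilon$ we can use this $T$ with $\delta=\varepsilon/(2b(0)+2)$. ∎

We will design the net in a more flexible form. A *circuit with leak $\lambda>0$* is a system
$$\dot w=Mw+c+C\sigma_\ell(Aw+Bu+\theta),\qquad M=\operatorname{diag}(-\lambda I,M'),\tag{7}$$
where $M'$ is a Hurwitz matrix of order $\ell'$. The $\ell$ sigmoid terms are its *units*, and its last $\ell'$ coordinates are called *tuned*. Its *size* is $\ell+\ell'$. A *$\delta$-solution* solves (7) with an added disturbance $d$ satisfying $\|d\|_*\le\delta$. An *$\eta$-clock* is a Lipschitz function $\phi$ with $\phi(0)=0$ and $|\dot\phi-1|\le\eta$ almost everywhere. All clocks below have $\eta\le1/2$.

Let $\Delta$ be the $1$-periodic, constant-speed, counterclockwise parametrization of $\{|\zeta_1|+|\zeta_2|=2\}$ with $\Delta(0)=(2,0)$. Thus $\Delta_1(t)=2-8|t|$ for $|t|\le1/2$. For $\mu>0$, put $s(a)=2\sigma(a/\mu)-1$, applied coordinatewise to vectors, and consider
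$$\dot\zeta=8\big(-s(\zeta_2),s(\zeta_1)\big)+\mu\big(s(\zeta)-\zeta\big),\qquad\zeta(0)=(2,0).\tag{8}$$

**Lemma 7** *For every $\eta>0$ and all sufficiently small $\mu$, there is $\delta>0$ such that every $\delta$-solution of (8) satisfies $\sup_{t\ge0}|\zeta(t)-\Delta(\phi(t))|\le\eta$ for some $\eta$-clock $\phi$.*

**Proof** Subtract $\int_0^te^{-\mu(t-t')}d(t')\,dt'$ from $\zeta$. By (5) and uniform continuity of $s$, for small $\delta$ this changes $\zeta$ by at most $\mu$ and leaves a disturbance bounded pointwise by $\mu^2$. Below, $o(1)$ refers to $\mu\to0$, uniformly over times and solutions.

Let $V=\int_0^{\zeta_1}s+\int_0^{\zeta_2}s$. On bounded sets, both $V$ and $\zeta\cdot s(\zeta)$ equal $|\zeta_1|+|\zeta_2|+o(1)$. While $|\zeta_1|+|\zeta_2|\le4$, we therefore have
$$\dot V=\mu\big(|s(\zeta)|^2-V+o(1)\big),\qquad V|_{t=0}=2+o(1).\tag{9}$$
When $V\ge1/2$, we have $1-o(1)\le|s(\zeta)|^2\le2$. So $V$ stays in $[1/2,3]$, and (9) holds for all time.

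Take any sequence of solutions with $\mu\to0$, restricted to any time windows of length $2$. After translating the windows, a subsequence converges uniformly to a Lipschitz curve $\zeta^*$ on which $|\zeta_1^*|+|\zeta_2^*|$ is a positive constant. We have $\dot\zeta_1^*=-8\operatorname{sgn}\zeta_2^*$ where $\zeta_2^*\ne0$, and $\dot\zeta_2^*=8\operatorname{sgn}\zeta_1^*$ where $\zeta_1^*\ne0$. Hence the zeros of each coordinate are isolated. It follows that $\int_t^{t+1}(2-|s(\zeta)|^2)=o(1)$. Variation of constants in (9) now gives $V=2+o(1)$, so every such limit is a time shift of $\Delta$.

Consequently $\zeta(t)=\Delta(t+\phi_j)+o(1)$ on $[j,j+2]$ for suitable $\phi_j$, with $\phi_0=0$. Since $\Delta$ is injective modulo $1$, we can arrange $\phi_{j+1}-\phi_j=o(1)$. Define $\phi$ by linear interpolation of $\phi(j)=j+\phi_j$. ∎

The next lemma combines dither (Zames and Shneydor, 1976) with the change of coordinates used by Sontag (1992) and Hanson and Raginsky (2020).

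**Lemma 8** *Consider a circuit with initial states $w(0)=(\xi,w_0)$, where $\xi\in\mathcal K$ and $w_0$ is fixed. Suppose that the first $n$ coordinate axes lie in the span of the columns of $C$ and the tuned axes. For every $\delta>0$, there are a net (4) with $\ell+\ell'+4$ neurons and linear maps $\alpha,\gamma$ such that, whenever $z(0)=\gamma(\xi)$, the signal $\alpha(z)$ consists of the first $n$ coordinates of a $\delta$-solution starting at $(\xi,w_0)$.*

**Proof** Assume $\delta\le1$. By (5), all $1$-solutions, on any interval $[0,t_*]$, stay in the interior of a fixed ball $\mathcal B$.

*Step 1 - Making the leak uniform:* Let $a_i(w)$ be the $\ell'$ tuned coordinates of $(M+\lambda I)w$, and choose $\Lambda>0$ bounding all $|a_i|$ on $\mathcal B$. Adjoin (8), sped up by the factor $\lambda/\mu$, so that its linear part is $-\lambda\zeta$. In (7), replace each $a_i(w)$ by
$$2\Lambda\,s\big(a_i(w)/\Lambda+\zeta_1\big).$$
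This adds $\ell'+2$ units and makes the whole linear part $-\lambda I$.

While $w\in\mathcal B$, its speed is bounded independently of $\mu$ and of the arguments of the units. So $w$ changes by $O(\mu)$ during one oscillation. For $|a|\le1$ we have $\int_0^1\operatorname{sgn}(a+\Delta_1(t))\,dt=a/2$. By Lemma 7, the mean of the new term over each oscillation is therefore $a_i(w)+o(1)$. Fix $\mu$ so that the replacement error has $\|\cdot\|_*\le\delta/2$ while $w\in\mathcal B$. This remains valid under sufficiently small disturbances of the oscillator.

*Step 2 - Removing the thresholds:* Translate the enlarged state so that its initial value is $(\xi,0)$. Adjoin
$$\dot w_*=\lambda(1-w_*)+\Gamma\big(\sigma(1)-\sigma(w_*)\big),\qquad w_*(0)=0,$$
and replace each constant threshold $\theta_i$ by $\theta_iw_*$. The coordinate $w_*$ increases toward $1$, and it reaches any level below $1$ in time $O(1/\Gamma)$. The resulting disturbances tend to zero in $\|\cdot\|_*$ as $\Gamma\to\infty$, uniformly over trajectories. For large $\Gamma$, Step 1 applies and $w$ is a $\delta$-solution up to its exit from $\mathcal B$. Hence it never exits.

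*Step 3 - Passing to neuron coordinates:* One more unit, with argument zero, supplies all additive constants because $\sigma(0)>0$. The system now reads
$$\dot W=-\lambda W+\hat C\sigma_N(\hat AW+\hat Bu),\qquad N=\ell+\ell'+4.$$
Step 1 placed the tuned axes in the range of $\hat C$. By the span hypothesis, $(\xi,0)=\hat C\gamma(\xi)$ for a linear map $\gamma$. If $\dot z=-\lambda z+\sigma_N(\hat A\hat Cz+\hat Bu)$, then $W=\hat Cz$ solves the displayed system. Let $\alpha$ consist of the first $n$ rows of $\hat C$. ∎

Call a bounded measurable $1$-periodic function $P$ *generated at size $N$* if, for every $\eta>0$, there are

- a circuit of size $N$ with no input, all coordinates tuned, and a fixed initial state,
- an affine function $\hat P$ of its state, and a number $\delta>0$,

such that every $\delta$-solution has an $\eta$-clock $\phi$ with
$$\sup_{t\ge0}\int_t^{t+1}|\hat P(w(t'))-P(\phi(t'))|\,dt'\le\eta.$$

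We next store an arbitrary periodic signal in the frequency of a resonator. Storing data by means of an irrational winding is a known device for feedforward nets (Yarotsky, 2021).

**Lemma 9** *Every bounded measurable $1$-periodic $P:\mathbb R\to\mathbb R^2$ is generated at size $16$.*

**Proof** The functions generated at a given size are closed under affine maps and under limits in $L^1[0,1]$. We also have the following extension rule. Suppose that $W$ is generated at size $N$, that $a$ is an affine map into $\mathbb R^\ell$, and that $M$ is Hurwitz of order $\ell'$. Then the periodic solution of
$$\dot Y=MY+C\,\mathbf 1\{a(W)>0\},\tag{10}$$
with the indicator taken coordinatewise, is generated at size $N+\ell+\ell'$.

To prove the rule, note that $\sigma(La-\sqrt L)\to\mathbf 1\{a>0\}$ boundedly and pointwise as $L\to\infty$. By closure, it suffices to treat (10) with this sigmoid and fixed $L$. Append that equation to a generator of $W$, with initial value $Y(0)$. The difference between its state and $Y\circ\phi$ solves a linear equation with matrix $M$. The forcing is arbitrarily small in $\|\cdot\|_*$ when the generator is accurate and the disturbance is small, so (5) proves the rule.

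*Step 1 - Independent switching times:* By Lemma 7, $\Delta$ is generated at size $4$. Identify $\mathbb C$ with $\mathbb R^2$, fix an integer $J\ge1$, and apply the rule to
$$\dot Y=(2\pi iJ-1)Y+(2h)^{-1}\mathbf 1\{\Delta_1>2-8h\}.$$
As $h\to0$, the periodic solution tends boundedly to $e^{(2\pi iJ-1)t}/(1-e^{-1})$ on $(0,1)$. So the periodic extension $W$ of $e^{-t}\sin(2\pi Jt)$ from $[0,1)$ is generated at size $7$.

For small $a>0$, the signal $S=\mathbf 1\{W>a\}$ has jumps $(-1)^l$ at times $t_l(a)$, $0\le l<2J$, with $t_{2j},t_{2j+1}\in(j/J,(j+1)/J)$. These times are analytic in $a$ near $0$, and
$$t_l(0)=\frac l{2J},\qquad t_l'(0)=\frac{(-1)^le^{l/(2J)}}{2\pi J}.$$
Since $e^{1/(2J)}$ is transcendental, every nontrivial integer combination of the $t_l(a)$ is nonconstant. It is therefore an integer for only countably many $a$. Fix $a$ so that $1,t_0,\dots,t_{2J-1}$ are rationally independent. By Kronecker's theorem, the vectors $(e^{-2\pi i\Omega t_l})_l$, for integers $\Omega\ge J$, are dense in the $2J$-torus.

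*Step 2 - A prescribed envelope:* Consider one coordinate of $P$, again denoted by $P$. By the closure properties, we may assume that it is smooth and that $0<P+\dot P<1/2$. Put
$$\rho=\frac{c_0}{\cos(\pi(P+\dot P))},$$
with $c_0>0$ so small that $|\rho+\dot\rho|\le2$. Choose complex numbers $\omega_l$ of modulus one with $\omega_{2j}+\omega_{2j+1}=(\rho+\dot\rho)(j/J)$. Then choose an integer $\Omega\ge J$ with $|(-1)^le^{-2\pi i\Omega t_l}-\omega_l|\le1/J$ for all $l$.

Let $Y$ be the periodic solution of $\dot Y=(2\pi i\Omega-1)Y+S$. The function $Z=(2\pi i\Omega-1)Y+S$ has jumps $(-1)^l$ at $t_l$ and solves the homogeneous equation between them. Thus
$$Z(t)=e^{2\pi i\Omega t}\sum_l(-1)^le^{-2\pi i\Omega t_l}\,\mathsf k(t-t_l),$$
where $\mathsf k$ is the periodic extension of $e^{-t}/(1-e^{-1})$ from $[0,1)$. Since $\mathsf k$ has bounded variation over a period, the sum divided by $J$ equals
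$$\int_0^1\mathsf k(t-t')(\rho+\dot\rho)(t')\,dt'+O(1/J)=\rho(t)+O(1/J).$$
Hence $X:=J^{-1}\operatorname{Re}((2\pi i\Omega-1)Y)=\rho(t)\cos(2\pi\Omega t)+O(1/J)$, uniformly in $t$.

*Step 3 - Detecting the envelope:* As $J\to\infty$, the mean of $\mathbf 1\{X>c_0\}$ over $[t,t+1/\Omega]$ tends uniformly to
$$\pi^{-1}\arccos(c_0/\rho(t))=(P+\dot P)(t).$$
The periodic solution of $\dot Q=-Q+\mathbf 1\{X>c_0\}$ therefore tends uniformly to $P$.

The two coordinates share $S$. By the extension rule, Step 2 costs one unit and four tuned coordinates, and Step 3 costs two of each. The total is $7+5+4=16$, and closure completes the proof. ∎

We use this signal as a program that evaluates a function one term at a time. Trading width for fast switching is known for neural ODEs with externally switched weights (Elamvazhuthi, 2025). Here the weights are constant and the switching is generated internally. Let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis of $\mathbb R^D$, and put $\mathbf e_0=-\sum_{i\ge1}\mathbf e_i$.

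**Lemma 10** *Let $G:\mathbb R\times\mathbb R^D\to\mathbb R^D$ be smooth and $1$-periodic in its first argument, and let $\mathcal Q\subset\mathbb R^D$ be compact. There is $K>0$ such that, for all $\Lambda,\delta>0$, there are $\delta'>0$ and an initialized circuit of size $D+18$, with input $\chi$ and all coordinates tuned, having the following property.*

*The circuit contains units $o_0,\dots,o_D$. Suppose that $\chi:[0,t_*]\to\mathcal Q$ is continuous and $|\chi(t)-\chi(t')|\le\Lambda|t-t'|+\delta'$ for $|t-t'|\le1$. Then every $\delta'$-solution has a $\delta$-clock $\phi$ such that, on $[0,t_*]$,*
$$\|\hat G-G(\phi,\chi)\|_*\le\delta,\qquad\text{where }\ \hat G:=K\sum_{i=0}^Do_i\mathbf e_i.$$

**Proof** After an affine change of $\chi$ and a cutoff, we may assume that $\mathcal Q$ and the supports of $G(t,\cdot)$ lie in a compact subset of $(0,1)^D$. Put $g=\partial_{\chi_1}\cdots\partial_{\chi_D}G$. Let $h\le1/2$ be the reciprocal of an integer. For $b\in\{0,h,\dots,1-h\}^D$, let $I_b(\chi)$ be the indicator that $\chi_j>b_j$ for all $j$. Approximating the integral of $g$ by a Riemann sum gives
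$$G(t,\chi)=h^D\sum_bI_b(\chi)\,g(t,b)+O(h).\tag{11}$$
Implied constants in this proof depend only on $G$ and $\mathcal Q$. The convex hull of the $\mathbf e_i$ is a neighborhood of zero. So we can fix $K$, independent of $h$, and write
$$g(t,b)=K\sum_{i=0}^Da_i(t,b)\mathbf e_i,\qquad a_i\ge0,\qquad\sum_ia_i=1.$$

*Step 1 - The circuit:* Take distinct unit vectors $\mathbf n_0,\dots,\mathbf n_D\in\mathbb R^2$, and set $\chi_0=0$. To a generator from Lemma 9, with output $\hat P$, add
$$o_i=\sigma\big(L(\chi_i+4r+\mathbf n_i\cdot\hat P-L_0)\big),\qquad\dot r=\Gamma\Big(-r+\sum_{i=0}^Do_i\Big),\qquad r(0)=0.$$
The size is $16+(D+1)+1$. The *instruction* $(i,\vartheta)$, for $\vartheta\in[-5,1]$, is the program value $P=(L_0+\vartheta)\mathbf n_i$. When $\hat P$ has this value, the expression multiplying $L$ in unit $i$ is $\chi_i+4r+\vartheta$. We call it the *active argument*. Fix $L_0$ so large that the corresponding expressions in all other units are at most $-1$ whenever $|r|\le D+2$.

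*Step 2 - The program:* Divide $[0,1)$ into at least $1/h$ equal frames. Take them so short, and $\delta'$ so small, that $\chi$ varies by at most $h$ during a frame, for any clock. Divide each frame into equal slots, one for each $b$. In a frame starting at program time $t_0$, slot $b$ runs the following instructions in order:

1. *set:* $(0,1)$;
2. *test:* $(j,-4-b_j)$, for $j=1,\dots,D$;
3. *write:* $(i,-2)$, for $i=0,\dots,D$.

The set and test instructions share equally the first fraction $h$ of the slot. The write instructions share the remainder in proportions $a_i(t_0,b)$. This defines $P$.

*Step 3 - The gains:* Put $\varrho=h/17$. Choose $\Gamma$ so that $(D+1)e^{-\Gamma t_{\min}}\le\varrho$, where $t_{\min}>0$ is a lower bound for the duration of set and test instructions. Choose $L$ so that $|\sigma(La)-\mathbf 1\{a>0\}|\le\varrho/(D+1)$ for $|a|\ge\varrho$.

Let $\bar o_i$ be $o_i$ with $\hat P$ replaced by $P\circ\phi$. Define $\bar r\in[0,D+1]$ by $\dot{\bar r}=\Gamma(-\bar r+\sum_i\bar o_i)$ and $\bar r(0)=0$. By Lemma 9 and (5), we can choose the generator and $\delta'$ so that $\phi$ is an $h$-clock, $\|o_i-\bar o_i\|_*\le h$, and $|r-\bar r|\le\varrho$. Then $\sum_i\bar o_i$ is within $\varrho$ of $1$ when the active argument is at least $\varrho$, and within $\varrho$ of $0$ when it is at most $-\varrho$.

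*Step 4 - Execution:* Call slot $b$ *clear* if $|\chi_j-b_j|\ge2h$ for all $j$ at the start of its frame. All but a fraction $O(h)$ of the slots in each frame are clear. During a clear slot, the active argument satisfies these bounds:

| Instruction | Condition | Active argument |
|---|---|---|
| set | none | $\ge\varrho$ |
| test $j$ | $\chi_j>b_j$ and $\bar r\ge1-3\varrho$ | $\ge\varrho$ |
| test $j$ | $\chi_j<b_j$ and $\bar r\le1+3\varrho$ | $\le-\varrho$ |
| test or write | $\bar r\le3\varrho$ | $\le-\varrho$ |
| write | $\bar r\ge1-3\varrho$ | $\ge\varrho$ |

Say that the circuit *holds* $0$ or $1$ if $\bar r$ is within $2\varrho$ of that value. By the table and the choice of $\Gamma$, it holds $1$ at the end of the set instruction. A test with $\chi_j>b_j$ preserves the value held, because $\dot{\bar r}$ points inward at the ends of the corresponding interval. A test with $\chi_j<b_j$ ends with the circuit holding $0$. Write instructions preserve either value.

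Thus the circuit holds $I_b(\chi)$ throughout the writes. The mean of $K\sum_i\bar o_i\mathbf e_i$ over a clear slot is therefore $I_b(\chi)g(t_0,b)+O(h)$. By (11), its mean over a frame is within $O(h)$ of the mean of $G(\phi,\chi)$. Incomplete frames contribute $O(h)$ to any integral. Hence $\|\hat G-G(\phi,\chi)\|_*=O(h)$, and it remains to take $h$ small. ∎

### 4.2. Proof of Theorem 4: upper bounds

Replace $\varepsilon$ by $\varepsilon/\max(1,\|H\|)$, and decrease it if necessary so that Lemma 6 applies. With $\tilde H=H\alpha$, only the state error needs to be estimated. Take $\eta$ from Lemma 6, let $k=\kappa_{\mathcal S}(\eta)$, and take $B$ from Definition 2.

*Step 1 - Selecting parameters:* Good parameters $p$ need not depend continuously on $x$, and averaging their thresholds can spoil them. We share time between them instead.

Finitely many open sets $\{x:E_B(x,p_l)<\eta\}$ cover $\mathcal S$. Choose a smooth partition of unity $(\rho_l)$ on $\mathbb R^n$ such that $x\in\mathcal S$ and $\rho_l(x)>0$ imply $E_B(x,p_l)<\eta$. Put $R_l=\rho_1+\dots+\rho_l$, with $R_0=0$, and define
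$$p(s,x)=\sum_lp_l\int_{R_{l-1}(x)}^{R_l(x)}\omega(s-s')\,ds'.$$
Here $\omega$ is a smooth probability density on $\mathbb R/\mathbb Z$ supported near zero. The function $p=(c,C,\theta)$ is smooth, $1$-periodic in $s$, and takes values in the convex hull of the $p_l$. Unless $s$ is near some $R_l(x)$ modulo $1$, it equals a parameter $p_l$ with $\rho_l(x)>0$. For sufficiently concentrated $\omega$, therefore,
$$\int_0^1E_B(x,p(s,x))\,ds\le\tfrac32\eta\qquad(x\in\mathcal S).\tag{12}$$

*Step 2 - The simulating circuit:* Let $\nu$ be a large integer and let $\lambda\ge2$. Apply Lemma 10 with $D=n+k$, $\mathcal Q=\mathcal S\times[-1,2]^k$, and
$$G(t,x,v)=\big(\lambda x+c(\nu t,x)+C(\nu t,x)v,\ \lambda\theta(\nu t,x)\big).$$
Split $\hat G=(\hat G',\hat G'')$ accordingly. Close the loop by setting $\chi=(\hat x,v)$ and
$$\dot{\hat x}=-\lambda\hat x+\hat G',\qquad\dot{\hat\theta}=-\lambda\hat\theta+\hat G'',\qquad\dot v=\lambda(a-v),\qquad a:=\sigma_k(Bu+\hat\theta),$$
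with $(\hat x,\hat\theta,v)(0)=(\xi,0,0)$. This is a circuit with leak $\lambda$ and size $n+2k+18$. For $1\le i\le n$, the column of unit $o_i$ is $K$ times the $i$th coordinate vector plus a vector along the tuned axis of $r$. So Lemma 8 applies.

Choose $\delta\le1/\lambda$ so small that $2C_{-\lambda I}\,\delta\le1/\lambda$, with the constant from (5). While $\chi\in\mathcal Q$, its undisturbed speed has a bound $\Lambda$ depending only on $\lambda$, $K$ and $\mathcal Q$. Use these $\Lambda,\delta$ in Lemma 10, and take $\delta'\le\delta$.

*Step 3 - The defect:* Consider a $\delta'$-solution on an interval $[0,t_*]$ on which $\hat x\in\mathcal S$. By (5), $v\in[-1,2]^k$. Lemma 10 gives
$$\dot{\hat x}=c+Cv+d_1,\qquad\dot{\hat\theta}=\lambda(\theta-\hat\theta)+d_2,\qquad\dot v=\lambda(a-v)+d_3,$$
where $\|d_i\|_*\le2\delta$ and $c,C,\theta$ are evaluated at $(\nu\phi(t),\hat x(t))$. In particular,
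$$|\hat x(t)-\hat x(t')|\le C_1(|t-t'|+1/\lambda),\tag{13}$$
with $C_1$ independent of $\nu$ and $\lambda$. Write $a^*=\sigma_k(Bu+\theta)$, so that
$$\dot{\hat x}-f(\hat x,u)=\big[c+Ca^*-f(\hat x,u)\big]+C(v-a)+C(a-a^*)+d_1.\tag{14}$$

Whatever the value of $u(t)$, the bracket has norm at most $E_B(\hat x,p(\nu\phi,\hat x))$. By (13), $\hat x$ moves by $O(1/\nu+1/\lambda)$ while $\nu\phi$ increases by one. By (12) and uniform continuity, we can fix $\nu$ so that the bracket has $\|\cdot\|_*\le7\eta/4$ for all large $\lambda$.

The remaining terms tend to zero in $\|\cdot\|_*$ as $\lambda\to\infty$, uniformly in $t_*$, $\xi$, $u$ and the solution:

- Since $v-a=(d_3-\dot v)/\lambda$, we have $\|v-a\|_*=O(1/\lambda)$. By (13), and (6) with $h=\lambda^{-1/2}$, it follows that $\|C(v-a)\|_*=O(\lambda^{-1/2})$.
- Variation of constants and (13) give $|\hat\theta-\theta|=O(e^{-\lambda t}+1/\lambda)$. Since $\sigma$ is bounded and uniformly continuous, $\|C(a-a^*)\|_*\to0$.
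- Finally, $\|d_1\|_*\le2/\lambda$.

Fix $\lambda$ so that (14) has $\|\cdot\|_*\le2\eta$. By Lemma 6, $|\hat x-x^u(\cdot,\xi)|\le3\varepsilon/4$ on $[0,t_*]$. So $\hat x$ never reaches the boundary of $\mathcal S$, and the estimate holds for all time. Lemma 8, with tolerance $\delta'$, turns the circuit into a net with $n+2k+22$ neurons and linear $\alpha,\gamma$. This proves (a).

For the upper bound in (c), take $k=\kappa_\psi(\eta/\max_{\mathcal S}\|g\|)$, and let $a(u)$ be a corresponding $k$-term approximation of $\psi$. Choose smooth $\bar g_0,\bar g$ with $|f-\bar g_0-\bar ga|\le3\eta/2$ on $\mathcal S\times U$. Omit $\hat\theta$, and use
$$\dot v=\lambda(a(u)-v)\in\mathbb R^q,\qquad G(t,x,v)=(\lambda x+\bar g_0(x)+\bar g(x)v,\ 0).$$
Now $D=n+q$, and $\mathcal Q$ is the product of $\mathcal S$ with the ball of radius $1+\max_U|a|$. The defect is $[\bar g_0+\bar ga-f]+\bar g(v-a)+d_1$, and its last two terms are estimated as above. The net has $k+n+q+22$ neurons. ∎

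### 4.3. Proof of Theorem 4: lower bounds

We construct two rapidly switching inputs that the net barely distinguishes but the system does. This adapts the adversary argument of information-based complexity (Traub et al., 1988).

Let (4) simulate (1) up to accuracy $\varepsilon\le1$. Let $M=\max_{\mathcal R\times U}|f|$, and let $L$ be a Lipschitz constant of $f$ in $x$ on the $2$-neighborhood of $\mathcal R$. For the input matrix $B$ of the net, $E_B$ is $L$-Lipschitz on that neighborhood. We claim that, for all $\xi\in\mathcal K$ and $T>0$,
$$E_*:=\min\{E_B(x):x\in\mathcal R,\ |x-\xi|\le MT\}\le n^{3/2}\varepsilon\,(1/T+2L).\tag{15}$$

*Step 1 - Matching moments:* Let $h=T/J$ for a large integer $J$, and put $z_0=\gamma(\xi)$. Given $z_l$, set $x_l=\alpha(z_l)$. Let $V_l\subset C(U)$ be spanned by the constant $1$ and the coordinates of $v\mapsto\sigma_N(Az_l+Bv)$.

Some coordinate of $f(x_l,\cdot)$ has uniform distance at least $E_B(x_l)/\sqrt n$ from $V_l$. If this distance is positive, the Hahn–Banach and Riesz theorems give a signed measure of total variation one that annihilates $V_l$ and integrates that coordinate to the distance. Its positive and negative parts each have mass $1/2$. Doubling them gives probability measures $\mu_l^\pm$ that agree on $V_l$, and for which
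$$D_l:=\int f(x_l,v)\,d(\mu_l^+-\mu_l^-)(v)$$
has a coordinate of modulus at least $2E_B(x_l)/\sqrt n$. If the distance is zero, take two equal measures. By Carathéodory's theorem, we can give both measures finite support without changing any of these integrals. Define
$$z_{l+1}=z_l+h\Big(-z_l/\tau+\int\sigma_N(Az_l+Bv)\,d\mu_l^\pm(v)\Big).\tag{16}$$
The choice of sign does not matter.

After all $J$ steps, choose $i$ maximizing $\sum_l|D_{l,i}|$. Exchange $\mu_l^+$ and $\mu_l^-$ wherever $D_{l,i}<0$. This leaves (16) unchanged and gives
$$\sum_lD_{l,i}\ge2n^{-3/2}\sum_lE_B(x_l).$$

*Step 2 - Comparing trajectories:* Let $u^\pm$ be piecewise constant inputs whose distributions on $[lh,(l+1)h)$ are $\mu_l^\pm$. Let $x^\pm,z^\pm$ be the corresponding trajectories. The points $z_l$ and $z^\pm(t)$ lie in a bounded set independent of $h$. For both inputs, (16) is an Euler scheme with local error $O(h^2)$, because $\sigma$ is locally Lipschitz. The discrete Grönwall inequality gives $|z^\pm(t)-z_l|=O(h)$ on the $l$th closed interval.

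By uniform continuity of $\alpha$ on bounded sets, $|x^\pm(t)-x_l|\le\varepsilon+o(1)$ there, as $h\to0$. In particular, $E_B(x_l)\ge E_*-L\varepsilon-o(1)$. Integrating (1), we obtain
$$\begin{aligned}2\varepsilon+o(1)\ge x_i^+(T)-x_i^-(T)&\ge h\sum_lD_{l,i}-2LT\varepsilon-o(1)\\&\ge2n^{-3/2}T(E_*-L\varepsilon)-2LT\varepsilon-o(1).\end{aligned}$$
This proves (15).

*Step 3 - Conclusions:* Taking $T=\sqrt\varepsilon$ gives $E_B(\xi)\le E_*+LM\sqrt\varepsilon<C\sqrt\varepsilon$ for every $\xi\in\mathcal K$. Since $B$ has $N$ rows, $N\ge\kappa_{\mathcal K}(C\sqrt\varepsilon)$.

In case (c), fix $T$ so small that $g(x)$ has uniformly bounded left inverses for $|x-\xi|\le MT$. At the minimizer in (15), apply such an inverse to an approximation of $f(x,\cdot)-g_0(x)$. This gives an $N$-term approximation of $\psi$ with error less than $C\varepsilon$.

Finally, suppose that $N<n$ and that $\mathcal K$ contains a closed ball of radius $\varepsilon$. By the Borsuk–Ulam theorem, $\gamma$ identifies two antipodal points of its boundary. They are $2\varepsilon$ apart, which contradicts simulation at time zero. ∎

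## 5. Quantitative bounds for smooth systems

Theorem 4 transfers results on shallow nets in $m$ variables to recurrent nets, in both directions. Fix an integer $r\ge1$. Call (1) *$r$-regular* if it satisfies Assumption 3 and (3), and the derivatives of $f$ in $u$ up to order $r$ are jointly continuous. Examples are the exponentially stable *test systems*
$$\dot x=-x+\psi(u)\mathbf e_1,\qquad\|\psi\|_{C^r}\le1.\tag{17}$$

**Proposition 11** *The following statements hold in every state dimension and for every nonempty compact set of initial states. The constant $c>0$ is independent of $\varepsilon$.*

*(a) Let $\sigma(a)=1/(1+e^{-a})$. Every $r$-regular system has $N_{\mathcal K}(\varepsilon)=O(\varepsilon^{-m/r})$. For every small $\varepsilon$, some test system has*
$$N_{\mathcal K}(\varepsilon)\ge c\,\varepsilon^{-m/r}/\log(1/\varepsilon).$$

*(b) Let $m\ge2$. There is a smooth sigmoidal $\sigma$ for which every $r$-regular system has $N_{\mathcal K}(\varepsilon)=O(\varepsilon^{-(m-1)/r})$. For every locally Lipschitz sigmoidal $\sigma$ and every small $\varepsilon$, some test system has*
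$$N_{\mathcal K}(\varepsilon)\ge c\,\varepsilon^{-(m-1)/r}.$$

**Proof** *Upper bounds.* By Jackson's theorem, the functions $f(x,\cdot)$, $x\in\mathcal S$, are uniformly within $O(D^{-r})$ of a bounded family of polynomials of degree at most $D$. We take $D$ of order $\varepsilon^{-1/r}$, bound the input width, and apply Theorem 4(a).

For (a) we follow Mhaskar (1996). Choose $\theta_0$ at which no derivative of $\sigma$ vanishes. For a multi-index $j$,
$$\partial_b^j\,\sigma(b\cdot u+\theta_0)\big|_{b=0}=\sigma^{(|j|)}(\theta_0)\,u^j.$$
Forward differences with step $h$ approximate these derivatives, for $|j|\le D$, using only the weights $b=hj'$ with $|j'|\le D$. So one matrix $B$ with $\binom{m+D}m$ rows approximates the whole bounded family as closely as desired.

For (b), Maiorov and Pinkus (1999) construct a smooth, strictly increasing sigmoid such that linear combinations of three of its translates are dense in $C[-1,1]$. There are also $\binom{m-1+D}{m-1}$ fixed vectors $b_j$, which we scale to length $1/R$, such that every polynomial of degree at most $D$ is a sum of univariate polynomials in the $b_j\cdot u$ (Pinkus, 1999). Let $B$ contain each $b_j$ three times. Since thresholds may depend on $x$, the input width is $O(D^{m-1})$.

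*Lower bounds.* For (17), $L=1$ and $E_B$ is independent of $x$. Letting $T\to\infty$ in (15) gives, for every $\psi$,
$$N_{\mathcal K}(\varepsilon)\ge\kappa_\psi(3n^{3/2}\varepsilon).\tag{18}$$

For (a) we count sign patterns, as in Maiorov and Meir (2000). Consider the $D^m$ points $hj$, where $j\in\{1,\dots,D\}^m$ and $h=R/(\sqrt mD)$. Sums of disjoint bumps give functions $\psi$ as in (17) with values $\pm c_1D^{-r}$ at these points, with any prescribed signs. If all of them have $\kappa_\psi(c_1D^{-r})\le k$, then $k$-term nets realize all $2^{D^m}$ sign patterns.

Use as variables the output coefficients and the numbers $e^{-\theta_l}$ and $e^{-hB_{li}}$. There are $k'=k(m+2)+1$ of them. After clearing positive denominators, the sign at each grid point is that of a polynomial of degree at most $k(mD+1)+1$. By Warren (1968), $s\ge k'$ polynomials of degree at most $d$ in $k'$ variables have at most $(4eds/k')^{k'}$ strict sign patterns. So either $k'>D^m$ or $D^m=O(k'\log D)$. Choose the largest $D$ with $c_1D^{-r}\ge3n^{3/2}\varepsilon$ and apply (18).

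For (b), Gordon et al. (2002) prove that, for $m\ge2$ and each $k$, the unit ball of $W^r_\infty(U)$ contains a function at uniform distance at least $c_2k^{-r/(m-1)}$ from all sums of $k$ continuous ridge functions. Extension, mollification and scaling give the same statement for the functions in (17), with another constant. A $k$-term net is such a sum, so (18) completes the proof. ∎

**Remark 12** Both alternatives in Corollary 5 occur for the logistic sigmoid. Vector fields that are polynomials of bounded degree in $u$ have bounded input width, by the proof above. On the other hand, the set $Z_k$ of $\psi\in C^r(U)$ with $\sup_\eta\kappa_\psi(\eta)\le k$ is closed. It has empty interior, since otherwise differences and scaling would give $Z_{2k}=C^r(U)$, contrary to the sign count. By Baire's theorem and (18), a generic test system needs unboundedly many neurons.

**Remark 13** We count neurons only. The construction uses large weights and fast internal oscillations, and we give no bound on either. For a general system, the bounds in Theorem 4 differ by a factor of two, an additive term, and their tolerances. We do not know whether these gaps, or the logarithm in Proposition 11(a), can be removed.
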